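\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\AoP}{{\rm AoP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{Age of Positioning with General Hop and Service Times: Exact Formulas, and Convexity for Nonnegatively Correlated Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Positioning (AoP) is the time-averaged excess mean squared error in the position of an agent whose waypoint reports are polled with probability $p$ and sent through a first come first served queue. Hussain \emph{et al.} computed it for independent uniform headings, with hop and service times that are each exponential or constant, and observed an optimal $p$ numerically. Subject to stability and an integrability condition, we give an exact formula for stationary ergodic hop times, i.i.d.\ service times of any law, and correlated headings. When the hop times are i.i.d.\ and independent of the headings, one generating function gives the AoP for all heading laws, under finite-moment conditions. We find it explicitly for M/G/1, and up to the standard matrix fixed point for GI/PH/1. For M/D/1, an elementary expression replaces an infinite series of multiple integrals. We then prove that the AoP is strictly convex in $p$ wherever it is finite, for all these hop and service laws, provided that the velocity errors of different hops are nonnegatively correlated given the hop times. An example shows that this sign condition cannot be dropped. The proof also extends a recent convexity theorem for the mean Age of Information from Poisson sources to thinned stationary ergodic sources and increasing convex age penalties.
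\end{abstract}

\section{Introduction}

Age of Information (AoI) measures how old the freshest update held by a monitor is~\cite{kaul}. Its stationary law is known for a wide class of single-server queues~\cite{inoue}, and non-linear functions of it serve as costs of staleness~\cite{kosta}. For a Wiener process sampled independently of its path, the mean squared estimation error equals the mean age~\cite{sun}. An agent that reports its position at waypoints behaves differently. The durations of its hops determine both how far it moves and when packets enter the queue. Its positioning error therefore cannot in general be found by averaging the mean squared displacement over the law of the age.

Hussain, Emenonye, Buehrer and Dhillon~\cite{hussain} introduced the AoP for this setting. They used a random waypoint (RWP) model with independent uniform headings, Bernoulli polling, and a first come first served (FCFS) queue. Their four theorems treat M/M/1, D/D/1, D/M/1 and M/D/1. The last is an infinite series of integrals of growing dimension, involving a numerically differentiated waiting-time distribution. They noted that other heading laws might be intractable, and they identified optimal polling probabilities from plots. The closest result on the shape of such curves that we know is due to Inoue, Mandjes and Ravner~\cite[Thm.~2]{imr}. They proved that the explicit mean AoI of the FCFS M/G/1 queue is strictly convex in the arrival rate. They also treated Poisson background traffic, which we do not consider. For delay in GI/GI/1 queues, convexity in a Bernoulli routing probability was studied by G\"un \emph{et al.}~\cite{gun}, using the stochastic convexity of~\cite{shaked}.

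This leaves two questions: what the AoP is for general motion and service, and whether its optimum is unique when no closed form is available. We approach both by charging the error to individual hops. Each hop is charged until the first report that includes it is delivered. This refines the area decomposition of~\cite{kaul,hussain}. The device of following the first packet generated after a given instant was used for AoI tails in~\cite{champati}.

\textit{Contributions}: Theorem~\ref{thm:general} gives the AoP for stationary ergodic hop times, general i.i.d.\ service times and correlated velocities, under a sign or integrability condition. For i.i.d.\ hop times independent of the velocities, and under moment conditions, it separates the effect of the headings from that of the queue. Theorems~\ref{thm:mg1} and~\ref{thm:giph} evaluate the queue's part for M/G/1 and GI/PH/1. Together these results cover all four cases of~\cite{hussain}. Theorem~\ref{thm:convex} shows that nonnegative velocity correlations make the AoP strictly convex in $p$ wherever it is finite. Its proof is a sample-path argument that needs neither a closed form nor independent hop times, and it yields~\cite[Thm.~2]{imr} as a special case. Finally, for Poisson waypoints and independent uniform headings, we show that the AoP-optimal polling probability is never below the AoI-optimal one.

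\section{System Model and Preliminaries}
\subsection{Random Waypoint Mobility Model}

The agent reaches waypoints at times $\tau_j$, $j\in\mathbb{Z}$, with $\tau_0=0$. Hop $j$ occupies $(\tau_{j-1},\tau_j]$ and lasts $Y_j=\tau_j-\tau_{j-1}>0$. Let $\bxi_j$ be the \emph{velocity error} during hop $j$, that is, the true velocity minus the velocity that the tracker uses to extrapolate. The two modes of~\cite{hussain} are as follows.
\begin{itemize}
\item \textbf{Motion agnostic (MA):} the tracker holds the last reported position, so $\bxi_j=v(\cos\theta_j,\sin\theta_j)^{\rm T}$ for speed $v$ and heading $\theta_j$.
\item \textbf{Dead reckoning (DR):} the tracker uses a noisy heading $\hat\theta_j$, so $\bxi_j=v(\cos\theta_j-\cos\hat\theta_j,\ \sin\theta_j-\sin\hat\theta_j)^{\rm T}$.
\end{itemize}
We assume only that $(Y_j,\bxi_j)_j$ is stationary, that $(Y_j)_j$ is ergodic with mean $1/\lambda<\infty$, and that $0<\E\|\bxi_0\|^2<\infty$. Random speeds and waypoints drawn from a bounded region are thus allowed. With $\mathcal{Y}=\sigma(Y_j:j\in\mathbb{Z})$, the (uncentered) velocity correlations are
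\begin{equation}
r_k=\E\left[\bxi_0^{\rm T}\bxi_k\mid\mathcal{Y}\right],\qquad k\ge0 .
\end{equation}

In the \emph{renewal model}, the $Y_j$ are i.i.d.\ and independent of $(\bxi_j)_j$. The $r_k$ are then constants with $|r_k|\le r_0$, and we write $m_k=\E[Y_0^k]$. The setting of~\cite{hussain} is a renewal model with $r_0=\kappa v^2$ and $r_k=0$ for $k\ge1$. Here $\kappa=1$ for MA, and $\kappa=2(1-\sin\epsilon/\epsilon)\approx\epsilon^2/3$ for DR with heading noise uniform on $(-\epsilon,\epsilon)$.

\subsection{Queuing Model}

The report from waypoint $j$ is polled if $B_j=1$, where the $B_j$ are i.i.d.\ Bernoulli with parameter $p\in(0,1]$. Put $q=1-p$. A polled report joins a single-server FCFS queue and needs service time $S_j>0$. The $S_j$ are i.i.d.\ copies of a variable $S$ with mean $1/\mu$ and transform $S^*(s)=\E[e^{-sS}]$. The motion, the polling and the service times are mutually independent.

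The utilization is $\rho=p\lambda/\mu$. For $\rho<1$, the stationary workload just before $\tau_j$ is almost surely finite~\cite{loynes}, and it satisfies
\begin{equation}\label{eq:loynes}
W_j=\sup_{m\ge0}\Big\{\sum_{l=j-m}^{j-1}B_lS_l-(\tau_j-\tau_{j-m})\Big\},\qquad W_{j+1}=(W_j+B_jS_j-Y_{j+1})^+ .
\end{equation}

\section{Age of Positioning}
\subsection{The metric and the cost of one hop}

Write $\bxi(s)=\bxi_j$ during hop $j$. If the tracker relies on report $j$ at time $t\ge\tau_j$, its mean squared error exceeds that of a fresh position fix by
\begin{equation}
h_j(t)=\E\Big[\Big\|\int_{\tau_j}^t\bxi(s)\dd s\Big\|^2\,\Big|\,\mathcal{Y}\Big].
\end{equation}
This is the quantity ${\rm PEB}(t)-{\rm PEB}_{\rm o}$ of~\cite{hussain}. Set $h_j(t)=0$ for $t<\tau_j$. With $J(t)$ the index of the latest report delivered by time $t$,
\begin{equation}\label{eq:def}
\AoP=\lim_{\mathcal{T}\to\infty}\frac1{\mathcal{T}}\int_0^{\mathcal{T}}h_{J(t)}(t)\dd t=\lambda\,\E\int_0^{\tau_1}h_{J(t)}(t)\dd t .
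\end{equation}
The second equality holds almost surely in $[0,\infty]$ by the ergodic theorem. Indeed, $(Y_j,B_j,S_j)_j$ is ergodic, being the product of an ergodic sequence and an i.i.d.\ one.

Let $K=\min\{j\ge0:B_j=1\}$ and $G=\tau_K$. Report $K$ is the first polled report that includes hop $0$. No work arrives in $[0,G)$, so this report is delivered at time
\begin{equation}\label{eq:D}
D=\max\{G,W_0\}+S_K .
\end{equation}
The variable $S_K$ has the law of $S$ and is independent of the motion, the polling and $(S_j)_{j<0}$. From now on we write $S$ for it. The cost of leaving hop $0$ unreported until time $d\ge0$ will be
\begin{equation}\label{eq:Phi}
\Phi(d)=r_0\Big(\frac{Y_0^3}{3}+Y_0^2d\Big)+2Y_0\sum_{k\ge1}r_k\int_{\tau_{k-1}}^{\tau_k}(d-u)^+\dd u .
\end{equation}
In the renewal model we also define
\begin{equation}\label{eq:psi}
\psi_0=\lambda\E\Big[\frac{Y_0^3}{3}+Y_0^2D\Big],\qquad
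\psi_k=2\lambda\E\Big[Y_0\int_{\tau_{k-1}}^{\tau_k}(D-u)^+\dd u\Big]\ \ (k\ge1),\qquad
\Psi(z)=\sum_{k\ge0}\psi_kz^k .
\end{equation}
These coefficients are nonnegative and do not depend on the velocities.

\subsection{AoP with queuing}

\begin{thm}\label{thm:general}
Let $\rho<1$.

(i) We have
\begin{equation}\label{eq:main}
\AoP=\lambda\,\E\left[\Phi\big(\max\{G,W_0\}+S\big)\right],
\end{equation}
provided that either all $r_k\ge0$ almost surely (both sides may then be infinite), or the right side is finite when each $r_k$ is replaced by $|r_k|$.

(ii) In the renewal model, with $\bar d=q/(p\lambda)+1/\mu$,
\begin{equation}\label{eq:psi0}
\psi_0=\lambda\Big(\frac{m_3}{3}+m_2\bar d+\E\big[Y_0^2(V-Y_0-G)^+\big]\Big).
\end{equation}
Here $V$, $Y_0$ and $G$ are independent, and with $\Sigma_n=\sum_{j=1}^n(B_jS_j-Y_j)$,
\begin{equation}\label{eq:V}
\E[e^{-sV}]=\big(q+pS^*(s)\big)\exp\Big(-\sum_{n\ge1}\frac1n\E\big[1-e^{-s\Sigma_n^+}\big]\Big),\qquad s\ge0 .
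\end{equation}
The number $\psi_0$ is finite if and only if $m_3<\infty$ and $\E[S^2]<\infty$, and in that case $(\psi_k)$ is bounded. If in addition $\sum_k|r_k|<\infty$ or $\E[S^3]<\infty$, then
\begin{equation}\label{eq:series}
\AoP=\sum_{k\ge0}r_k\psi_k<\infty .
\end{equation}
\end{thm}
\begin{proof}
See Appendix-A.
\end{proof}

Under the conditions for~\eqref{eq:series}, the function $\Psi$ determines the AoP for every heading law. Three cases are immediate.
\begin{itemize}
\item Independent uniform headings give $\AoP=\kappa v^2\Psi(0)$.
\item In MA mode, i.i.d.\ headings of any law have $r_k=v^2\zeta$ for $k\ge1$, where $\zeta=|\E[e^{{\rm i}\theta_0}]|^2$. Thus $\AoP=v^2[(1-\zeta)\Psi(0)+\zeta\Psi(1)]$.
\item In MA mode with i.i.d.\ turning angles, which is the correlated random walk~\cite{kareiva}, $r_k=v^2\,{\rm Re}\,\gamma^k$ with $\gamma=\E[e^{{\rm i}(\theta_1-\theta_0)}]$. Thus $\AoP=v^2\,{\rm Re}\,\Psi(\gamma)$.
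\end{itemize}
For constant hop times and a shorter constant service time, the last term of~\eqref{eq:psi0} vanishes, which gives~\cite[Thm.~2]{hussain}.

\begin{thm}[M/G/1]\label{thm:mg1}
Consider the renewal model with exponential hop times, $\rho<1$ and $\E[S^2]<\infty$. Put $a=p\lambda$, $b=\lambda(1-z)$, $c=\lambda(1-qz)$, and
\begin{equation}
\bar T=\frac1\mu+\frac{a\E[S^2]}{2(1-\rho)},\qquad w(s)=\frac1s-\frac{1-\rho}{s-a+aS^*(s)} .
\end{equation}
Then, for $|z|<1$,
\begin{equation}\label{eq:mg1}
\Psi(z)=\frac{2}{ac}+\frac2b\left[\bar T-\frac{w(a)-pw(c)}{q}-\frac{az\,(1-S^*(b))}{bc}-S^*(b)\big(w(b)-w(c)\big)\right].
\end{equation}
For $p=1$, the fraction with denominator $q$ is replaced by $w(\lambda)-bw'(\lambda)$. The value $\Psi(1)$ is the limit as $z\uparrow1$.
\end{thm}
\begin{proof}
See Appendix-B.
\end{proof}

Setting $z=0$ shows that, for independent uniform headings and $p<1$,
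\begin{equation}\label{eq:mg10}
\AoP=\frac{2\kappa v^2}{\lambda^2}\left[\lambda\bar T-1+\frac{1-\rho}{q}\left(\frac1{pS^*(p\lambda)}-\frac{p}{q+pS^*(\lambda)}\right)\right].
\end{equation}
For exponential service this equals $2\kappa v^2\big[\frac1{p\lambda^2}+\frac1{\lambda\mu}+\frac{\rho^2}{(\mu-p\lambda)(\mu+q\lambda)}\big]$, in agreement with~\cite[Thm.~1]{hussain}. For a constant service time $D_s$, it replaces the series of~\cite[Thm.~4]{hussain} by
\begin{equation}\label{eq:md1}
\AoP_{\rm M/D/1}=\frac{2\kappa v^2}{\lambda^2}\left[\frac{\lambda D_s(2-\rho)}{2(1-\rho)}-1+\frac{1-\rho}{q}\left(\frac{e^{\rho}}{p}-\frac{p}{q+pe^{-\lambda D_s}}\right)\right].
\end{equation}

Next, let the hop law be arbitrary and let service be of phase type. That is, $\PP(S>x)=\bal e^{\bT x}\one$ for a probability row vector $\bal$ and a nonsingular subgenerator $\bT$, with exit vector $\mathbf{t}=-\bT\one$. For ${\rm Re}\,s>0$ and $|z|\le1$, define
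\begin{equation}
f_k(s)=\E[Y_0^ke^{-sY_0}],\qquad g_z(s)=\frac{p}{1-qzf_0(s)},\qquad \ell_z(s)=\frac{1-f_0(s)}{s^2(1-zf_0(s))} .
\end{equation}
These functions are analytic in $s$, so they can be applied to any matrix whose eigenvalues have positive real parts. Let $\bbe$ be the limit of the standard iteration~\cite{asmussen92}
\begin{equation}\label{eq:beta}
\bbe_0=\mathbf{0},\qquad \bbe_{n+1}=\bal\,(f_0g_0)(-\bT-\mathbf{t}\bbe_n),
\end{equation}
and put
\begin{equation}
\bU=-\bT-\mathbf{t}\bbe,\qquad \bR=\begin{bmatrix}\bU&-\bU\one\bal\\ \mathbf{0}&-\bT\end{bmatrix},\qquad \bpi=p\bal+q\bbe,\qquad \mathbf{y}_z=\bpi f_1(\bU)g_z(\bU).
\end{equation}

\begin{thm}[GI/PH/1]\label{thm:giph}
Consider the renewal model with $m_3<\infty$, phase-type service and $\rho<1$. Then
\begin{equation}\label{eq:ph0}
\Psi(0)=\lambda\Big(\frac{m_3}{3}+m_2\bar d+\bpi f_2(\bU)g_0(\bU)\bU^{-1}\one\Big),
\end{equation}
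and, for $|z|\le1$,
\begin{equation}\label{eq:phz}
\begin{split}
\Psi(z)=\Psi(0)+2\lambda z\bigg\{&\frac{qm_1(m_2/2+m_1\bar d)}{1-qz}+\frac qp\,\mathbf{y}_zf_1(\bU)g_0(\bU)\bU^{-1}\one\\
&+\Big[\mathbf{y}_z,\ \Big(\frac{pm_1}{1-qz}-\mathbf{y}_z\one\Big)\bal\Big]\ell_z(\bR)\one\bigg\}.
\end{split}
\end{equation}
\end{thm}
\begin{proof}
See Appendix-C.
\end{proof}

For exponential service, $\bU$ is the scalar $\eta=\mu(1-\beta)$ and $\bpi=g_0(\eta)$. The last term in~\eqref{eq:ph0} is then $f_2(\eta)g_0(\eta)^2/\eta$, and constant hop times give~\cite[Thm.~3]{hussain}.

\subsection{The optimal polling probability}

We return to stationary ergodic hop times and an arbitrary service law. Let $\mathcal{P}=\{p\in(0,1]:p\lambda<\mu\}$ be the set of stable polling probabilities.

\begin{thm}\label{thm:convex}
Suppose that $r_k\ge0$ almost surely for every $k$.

(i) The map $p\mapsto\AoP\in[0,\infty]$ is convex on $\mathcal{P}$, and strictly convex on the interval where it is finite.

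(ii) Suppose that the AoP is finite for some $p\in\mathcal{P}$. Then it has exactly one minimizer in $\mathcal{P}$, except that there may be none when $S\equiv1/\lambda$. For i.i.d.\ hop times, the only possible exception is $Y_0\equiv S\equiv1/\lambda$.

(iii) With no assumption on the $r_k$, statements (i) and (ii) also hold for the time average of $\phi(t-\tau_{J(t)})$, where $\phi:[0,\infty)\to[0,\infty)$ is any strictly increasing convex age penalty with $\phi(0)=0$.
\end{thm}
\begin{proof}
See Appendix-D.
\end{proof}

In the renewal model, the sign condition holds for i.i.d.\ velocity errors of any law, and for the correlated random walk with $\gamma\in[0,1]$. The exception in (ii) does occur: for D/D/1 with $\lambda=\mu$ and independent uniform headings, \eqref{eq:psi0} is strictly decreasing on $\mathcal{P}=(0,1)$. Taking $\phi(x)=x$ and Poisson waypoints with $\lambda\ge\mu$ in (iii) gives~\cite[Thm.~2]{imr}.

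The sign condition cannot be dropped. Take MA mode with $v=1$, $Y_j\equiv1$ and $S\equiv1/2$. Let $\theta_0$ be uniform, and let the agent turn left by a right angle at each waypoint, so that $r_k=\cos(k\pi/2)$. Then $W_0=0$ and $D=K+1/2$. By~\eqref{eq:Phi}, $\Phi(D)$ equals $\frac56,\frac{19}{12},\frac56,\frac1{12}$ for $K\equiv0,1,2,3\pmod 4$, respectively. These residues have probabilities proportional to $1,q,q^2,q^3$. Theorem~\ref{thm:general} gives
\begin{equation}
\AoP=\frac56+\frac{3pq}{4(1+q^2)},
\end{equation}
which has an interior maximum and is not convex.

\begin{cor}\label{cor:aoi}
Consider the renewal model with exponential hop times, $\E[S^2]<\infty$, and $r_k=0$ for $k\ge1$. The polling probability that minimizes the AoP is at least as large as the one that minimizes the mean AoI.
\end{cor}
\begin{proof}
See Appendix-E.
\end{proof}

\section{Numerical Results}

Table~\ref{tab} uses the parameters of~\cite{hussain}: MA mode, $v=5\,{\rm m/s}$ and $\lambda=\mu=20\,{\rm s}^{-1}$. The entries are rounded evaluations of the formulas above, and no simulation was used. Each minimizer is unique by Theorem~\ref{thm:convex}.

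\begin{table}[h]
\centering
\caption{Optimal polling. ${\rm E}_2$ denotes Erlang hop times with two phases.}\label{tab}
\begin{tabular}{lccc}
\hline
Hop/service law & Heading correlation $\gamma$ & Optimal $p$ & Minimum AoP (${\rm m}^2$)\\
\hline
D/M/1 & $0$ & $0.58$ & $0.16$\\
${\rm E}_2$/M/1 & $0$ & $0.57$ & $0.28$\\
M/M/1 & $0$ & $0.56$ & $0.41$\\
M/D/1 & $0$ & $0.66$ & $0.35$\\
M/M/1 & $1/2$ & $0.56$ & $0.60$\\
M/D/1 & $1/2$ & $0.66$ & $0.47$\\
\hline
\end{tabular}
\end{table}

In these examples, hop variability and heading correlation change the attainable error considerably, while the optimal $p$ depends mainly on the service law. The M/M/1 optimum lies above the AoI-optimal utilization of about $0.53$~\cite{kaul}, as Corollary~\ref{cor:aoi} requires for $\gamma=0$. Theorems~\ref{thm:mg1} and~\ref{thm:giph} are derived by different calculations and overlap in the M/M/1 case, which provides a check. For $\lambda=\mu=1$ and $p=1/2$, both give $\Psi(0)=20/3$ and $\Psi(1/2)=88/9$.

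\section{Conclusions}

Charging the error to individual hops expresses the AoP through the single delay $\max\{G,W_0\}+S$. This gives an exact formula for general stationary motion, and explicit expressions for the M/G/1 and GI/PH/1 renewal models with correlated headings. Future polling decisions affect only $G$, and past ones affect only $W_0$. Under nonnegative velocity correlations, this structure makes the AoP strictly convex in $p$ wherever it is finite, so a one-dimensional search cannot stop at a false optimum.

Agents confined to a bounded region tend to turn back, which can make some $r_k$ negative. Theorem~\ref{thm:general}(i) covers them under its integrability condition, but uniqueness of their optimal polling probability remains open. We also leave open the case of several agents sharing one server.

\section*{Appendix-A}

\emph{Part (i).} Let $C_j$ be the delivery time of the first polled report with index at least $j$, so that $C_0=D$. Under FCFS, $C_j$ is nondecreasing in $j$. The sequence $C_j-\tau_j$ is stationary and finite, so $C_j\to\pm\infty$ as $j\to\pm\infty$. Hence $J(t)=\max\{j:C_j\le t\}$ is finite.

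Put $\delta_j=h_{j-1}-h_j$. Since $h_j(t)=0$ for all large $j$, telescoping gives
\begin{equation}\label{eq:tele}
h_{J(t)}(t)=\sum_{j\in\mathbb{Z}}\delta_j(t)\,1\{t<C_j\}.
\end{equation}
Insert this in~\eqref{eq:def}, and use stationarity to shift the $j$-th term by $j$ hops:
\begin{equation}\label{eq:shift}
\frac{\AoP}{\lambda}=\sum_j\E\int_0^{\tau_1}\delta_j(t)1\{t<C_j\}\dd t=\sum_j\E\int_{\tau_{-j}}^{\tau_{1-j}}\delta_0(t)1\{t<D\}\dd t=\E\int_{-Y_0}^{D}\delta_0(t)\dd t .
\end{equation}
Expanding the square in $h_{-1}$ gives
\begin{equation*}
\delta_0(t)=\begin{cases}r_0(t+Y_0)^2,&-Y_0\le t\le0,\\[2pt]
r_0Y_0^2+2Y_0\sum_{k\ge1}r_k\int_{\tau_{k-1}}^{\tau_k}1\{u<t\}\dd u,&t>0.\end{cases}
\end{equation*}
Therefore $\int_{-Y_0}^d\delta_0(t)\dd t=\Phi(d)$, which yields~\eqref{eq:main}.

If all $r_k\ge0$, Tonelli's theorem justifies~\eqref{eq:shift}. Otherwise, carry out the same calculation with $|\delta_j|$. The result is at most $\E[\Phi(D)]$ with $|r_k|$ in place of $r_k$. This is finite by assumption, so Fubini's theorem applies.

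\emph{Part (ii).} Let $V=W_{-1}+B_{-1}S_{-1}$. It depends only on variables with negative indices, and $W_0=(V-Y_0)^+$. Thus
\begin{equation}\label{eq:Dren}
D=G+(V-Y_0-G)^++S,
\end{equation}
where $V$, $Y_0$, $S$ and $(K,Y_1,Y_2,\dots)$ are independent. Since $\PP(K\ge j)=q^j$, we have $\E[G+S]=\bar d$, and~\eqref{eq:psi0} follows. By~\eqref{eq:loynes}, $W_{-1}$ has the law of $\sup_{n\ge0}\Sigma_n$. Spitzer's identity~\cite{spitzer} states that its transform is the exponential factor in~\eqref{eq:V}.

By the Kiefer--Wolfowitz theorem~\cite{kw}, for $\rho<1$ and $n\ge1$, $\E[W_0^n]<\infty$ if and only if $\E[S^{n+1}]<\infty$. The same criterion therefore holds for $\E[V^n]$. If $\E[S^2]=\infty$, the last term of~\eqref{eq:psi0} is infinite, as one sees by conditioning on $(Y_0,G)$. If $m_3=\infty$, the first term is infinite.

Suppose that both moments are finite. We have $D\le\hat D:=G+V+S$, where $\hat D$ is integrable and independent of $Y_0$. Hence $\psi_0<\infty$. For $k\ge1$,
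\begin{equation*}
\psi_k\le2\lambda\E[Y_0Y_k\hat D]=2\E[Y_k\hat D]\le2\big(m_2+m_1\E[\hat D]\big),
\end{equation*}
because $\E[Y_kG]=\sum_{j\ge1}q^j\E[Y_kY_j]\le m_2+m_1\E[G]$. If also $\E[S^3]<\infty$, then $\sum_{k\ge1}\psi_k=\lambda\E[Y_0D^2]\le\E[\hat D^2]<\infty$. Under either additional hypothesis, $\sum_k|r_k|\psi_k<\infty$, and part (i) gives~\eqref{eq:series}.

\section*{Appendix-B}

Let $N(u)$ count the waypoints in $(0,u]$. Definition~\eqref{eq:psi} reads
\begin{equation}\label{eq:PsiN}
\Psi(z)=\lambda\E\Big[\frac{Y_0^3}{3}+Y_0^2D+2zY_0\int_0^D(D-u)z^{N(u)}\dd u\Big].
\end{equation}
Take $0<z<1$. The expression in brackets equals
\begin{equation}\label{eq:yint}
\int_0^{Y_0}\Big\{y^2+2yD+2z\int_0^D(D-u)z^{N(u)}\dd u\Big\}\dd y .
\end{equation}
For exponential $Y_0$ and any $F\ge0$, we have $\lambda\E\int_0^{Y_0}F(Y_0-y,y)\dd y=\E[F(Y',Y'')]$, where $Y'$ and $Y''$ are independent exponentials of rate $\lambda$. We apply this to~\eqref{eq:yint}.

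The points $Y''+\tau_j$, $j\ge0$, form a Poisson process $\tilde N$ of rate $\lambda$. Its first polled point $X=Y''+G$ is exponential with rate $a$. The variable $W=(V-Y')^+$ has the law of $W_0$ and is independent of this process and its marks. By~\eqref{eq:Dren}, $Y''+D$ becomes $C=\max\{X,W\}+S$. Since $y^2+2yD=2\int_0^y(y+D-u)\dd u$, we obtain
\begin{equation*}
\frac{\Psi(z)}2=\underbrace{\E\int_0^X(C-u)z^{\tilde N(u)}\dd u}_{I_1}+\underbrace{\E\int_X^C(C-u)z^{\tilde N(u)}\dd u}_{I_2}.
\end{equation*}

The Pollaczek--Khinchine formula~\cite{apq} states that $\E[e^{-sW}]=(1-\rho)s/(s-a+aS^*(s))$. Hence $w(s)=\int_0^\infty e^{-sx}\PP(W>x)\dd x$ and $\bar T=\E[W+S]$. The polled and unpolled points are independent Poisson processes, so
\begin{equation*}
\E[z^{\tilde N(u)}\mid X]=\begin{cases}e^{-qbu},&u<X,\\ ze^{-qbX-b(u-X)},&u\ge X.\end{cases}
\end{equation*}
Note that $c=a+qb=b+az$. Let $E_a$ and $E_c$ be exponential variables of rates $a$ and $c$, independent of each other and of everything else.

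Given $X>u$, the variable $C-u$ has the law of $E_a+(W-u-E_a)^++S$. For $p<1$ we have $\PP(E_a+E_c>x)=(ce^{-ax}-ae^{-cx})/(qb)$. Therefore
\begin{equation*}
I_1=\frac1c\Big[\frac1a+\frac1\mu+\E(W-E_c-E_a)^+\Big]=\frac1c\Big[\frac1a+\bar T-\frac{cw(a)-aw(c)}{qb}\Big].
\end{equation*}

In $I_2$, the factor $e^{-qbX}$ turns the density of $X$ into $a/c$ times that of $E_c$. With $L=(W-E_c)^++S$,
\begin{equation*}
I_2=\frac{az}{c}\,\E\int_0^L(L-u)e^{-bu}\dd u=\frac{az}{bc}\Big[\E[L]-\frac{1-\E[e^{-bL}]}{b}\Big].
\end{equation*}
Here $\E[L]=\bar T-w(c)$. Also $\int_0^\infty e^{-bx}\PP(W-E_c>x)\dd x=c(w(b)-w(c))/(c-b)$, so
\begin{equation*}
\frac{1-\E[e^{-bL}]}{b}=\frac{1-S^*(b)}{b}+S^*(b)\frac{c\,(w(b)-w(c))}{az}.
\end{equation*}
Adding $I_1$ and $I_2$, and using $\frac1c+\frac{az}{bc}=\frac1b$ and $\frac{a}{qbc}-\frac{az}{bc}=\frac{p}{qb}$, gives~\eqref{eq:mg1}.

For $p=1$ we have $c=a$ and $\PP(E_a+E_c>x)=(1+ax)e^{-ax}$. The last fraction in $I_1$ becomes $w(a)-aw'(a)$, which leads to the stated replacement. Both sides of~\eqref{eq:mg1} are analytic in $|z|<1$, since $(\psi_k)$ is bounded and $b,c$ have positive real parts there. The identity thus extends to the open disc. The value at $z=1$ follows by monotone convergence.

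\section*{Appendix-C}

Observe that $g_z(s)=\E[z^Ke^{-sG}]$. The time between polled reports has the law of $Y_0+G$, with transform $f_0g_0$. Since $W_0$ is independent of $B_0$, it has the law of the stationary waiting time in the GI/PH/1 queue of polled reports. Asmussen's theorem~\cite{asmussen92} states that, for $\rho<1$, the iteration~\eqref{eq:beta} converges, $\bbe\one<1$, and $\PP(W_0>x)=\bbe e^{-\bU x}\one$. In particular, $-\bU$ is a nonsingular subgenerator, so the eigenvalues of $\bU$ and $\bR$ have positive real parts.

The chain with subgenerator $-\bU$, started from $\bal$, runs for one service time and then restarts from the defective law $\bbe$. Its lifetime therefore has the law of $S+W_0$. Consequently, for $x\ge0$,
\begin{equation}\label{eq:Vtail}
\PP(V>x)=\bpi e^{-\bU x}\one,\qquad \E(V-x)^+=\bpi e^{-\bU x}\bU^{-1}\one .
\end{equation}
Substituting $x=Y_0+G$ and using~\eqref{eq:psi0} proves~\eqref{eq:ph0}.

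By~\eqref{eq:PsiN}, it remains to evaluate $\E[Y_0\int_0^D(D-u)z^{N(u)}\dd u]$. This converges absolutely for $|z|\le1$ by Appendix-A. We split the integral at $G$.

\emph{Before $G$.} Hop $j\ge1$ lies in $[0,G]$ exactly when $K\ge j$, which has probability $q^j$. Given this event, $G=\tau_j+G'$, where $G'$ is a copy of $G$ independent of $(V,S,Y_0,\dots,Y_j)$. Then
\begin{equation*}
\int_{\tau_{j-1}}^{\tau_j}(D-u)\dd u=\frac{Y_j^2}{2}+Y_j\big(G'+S+(V-Y_0-\tau_j-G')^+\big).
\end{equation*}
By~\eqref{eq:Vtail}, this hop contributes
\begin{equation*}
q^jz^{j-1}\Big[m_1\Big(\frac{m_2}2+m_1\bar d\Big)+\bpi f_1(\bU)^2f_0(\bU)^{j-1}g_0(\bU)\bU^{-1}\one\Big].
\end{equation*}
Summing over $j\ge1$ gives the first two terms in the braces of~\eqref{eq:phz}.

\emph{After $G$.} Let $L=D-G$. We have $N(G+u)=K+N'(u)$, where $N'$ is a copy of $N$ independent of $(Y_0,K,G,L)$. Given $(Y_0,K,G)$, equations~\eqref{eq:Dren} and~\eqref{eq:Vtail} show that $L$ is of phase type, with subgenerator $-\bR$ and initial vector
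\begin{equation*}
\boldsymbol{\nu}=\Big[\bpi e^{-\bU(Y_0+G)},\ \big(1-\bpi e^{-\bU(Y_0+G)}\one\big)\bal\Big].
\end{equation*}
Hence the conditional mean of $(L-u)^+$ is $\boldsymbol{\nu}e^{-\bR u}\bR^{-1}\one$. Moreover,
\begin{equation*}
\int_0^\infty e^{-su}\E[z^{N(u)}]\dd u=\sum_{n\ge0}z^nf_0(s)^n\frac{1-f_0(s)}{s}=s\,\ell_z(s).
\end{equation*}
This part therefore contributes $\E[Y_0z^K\boldsymbol{\nu}]\,\ell_z(\bR)\one$. Finally, $\E[Y_0z^K\bpi e^{-\bU(Y_0+G)}]=\mathbf{y}_z$ and $\E[Y_0z^K]=pm_1/(1-qz)$. This gives the third term.

\section*{Appendix-D}

We use only the following properties of the $\mathcal{Y}$-measurable function $\Phi$. It is nonnegative and convex on $[0,\infty)$, and its slope is at least $\omega$, where $\omega\ge0$ is $\mathcal{Y}$-measurable and $\PP(\omega>0)>0$. When all $r_k\ge0$, \eqref{eq:Phi} has these properties with $\omega=r_0Y_0^2$.

For an age penalty, apply~\eqref{eq:tele} and~\eqref{eq:shift} to $h_j(t)=\phi((t-\tau_j)^+)$. The $\delta_j$ are nonnegative, and we obtain~\eqref{eq:main} with $\Phi(d)=\int_d^{d+Y_0}\phi(x)\dd x$. Its derivative $\phi(d+Y_0)-\phi(d)$ is nondecreasing and at least $\omega=\phi(Y_0)>0$. Part (iii) thus follows from the proof of (i) and (ii) below.

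\emph{Step 1: truncation.} Let $S$ be independent of all other variables, and let $\mathcal{E}=\sigma(\mathcal{Y},(S_j)_{j<0},S)$. The law of the variables generating $\mathcal{E}$ does not depend on $p$. Define
\begin{equation*}
G^{(n)}=\tau_{\min\{K,n\}},\qquad W^{(n)}=\max_{0\le m\le n}\Big\{\tau_{-m}+\sum_{l=-m}^{-1}B_lS_l\Big\},\qquad F_n=\Phi\big(\max\{G^{(n)},W^{(n)}\}+S\big).
\end{equation*}
Given $\mathcal{E}$, $F_n$ is a finite function of the bits $B_{-n},\dots,B_{n-1}$. Thus $P_n(p)=\E_p[F_n\mid\mathcal{E}]$ is a polynomial in $p$, nonnegative on $[0,1]$. By monotone convergence,
\begin{equation}\label{eq:sup}
\E[P_n(p)]\uparrow\mathcal{A}(p):=\E_p\big[\Phi(\max\{G,W_0\}+S)\big],\qquad 0\le p\le1.
\end{equation}
Here $G$ and $W_0$ may be infinite, and $\Phi(\infty)$ is defined as a limit. On $\mathcal{P}$ we have $\AoP=\lambda\mathcal{A}(p)$.

\emph{Step 2: $F_n$ is supermodular in the bits.} Let $\partial_i$ denote the change in a function when $B_i$ is switched from $0$ to $1$. We claim that $\partial_i\partial_jF_n\ge0$ for all $i<j$. Fix all other bits.
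\begin{itemize}
\item Let $0\le i<j$. If $B_i=1$, then $B_j$ has no effect. If $B_i=0$, switching on $B_j$ cannot increase $G^{(n)}$. Hence
\begin{equation}\label{eq:future}
\partial_i\partial_jF_n=F_n|_{B_i=0,B_j=0}-F_n|_{B_i=0,B_j=1}\ge0 .
\end{equation}
\item Let $i<0\le j$. Since $\Phi$ is nondecreasing, $F_n=\max\{x(B_i),y(B_j)\}$, where $x=\Phi(W^{(n)}+S)$ and $y=\Phi(G^{(n)}+S)$. We have $x(1)\ge x(0)$ and $y(1)\le y(0)$. The difference $\max\{x(1),y\}-\max\{x(0),y\}$ is nonincreasing in $y$, which proves the claim.
\item Let $i<j<0$. Every sum in $W^{(n)}$ that contains index $i$ also contains index $j$. Thus $\max\{G^{(n)},W^{(n)}\}=\max\{A,u(B_i)+B_jS_j\}$, where $A\ge0$ depends on neither bit and $u(1)\ge u(0)$. The function $x\mapsto\Phi(\max\{A,x\}+S)$ is convex. Its increment over an interval of length $S_j$ is therefore at least as large from $u(1)$ as from $u(0)$.
\end{itemize}
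The third case is the familiar convexity of the Lindley recursion, as in~\cite{shaked,gun}. The first two show that the wait for the next poll, and its interaction with the workload, contribute with the same sign.

\emph{Step 3: convexity.} If each bit has its own probability, the conditional mean of $F_n$ is multilinear in these probabilities. Differentiating along the diagonal, as is standard for set functions~\cite{ccpv}, gives
\begin{equation}\label{eq:second}
P_n''(p)=2\sum_{i<j}\E_p[\partial_i\partial_jF_n\mid\mathcal{E}]\ge0 .
\end{equation}
By~\eqref{eq:sup}, $\mathcal{A}$ is convex.

\emph{Step 4: strictness.} Fix $p_1<p_2<1$ in $\mathcal{P}$ at which $\mathcal{A}$ is finite, and let $1\le j<n$. Suppose that $B_1=\dots=B_{j-1}=0$ and $W_0\le\tau_j$, so that also $W^{(n)}\le\tau_j$. With $B_0=0$, we have $G^{(n)}=\tau_j$ if $B_j=1$, and $G^{(n)}\ge\tau_{j+1}$ otherwise. By~\eqref{eq:future}, $\partial_0\partial_jF_n\ge\omega Y_{j+1}$ on this event. The workload $W_0$ is nondecreasing in the bits. Hence~\eqref{eq:second} gives, for all $p\le p_2$,
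\begin{equation*}
P_n''(p)\ge2\varepsilon_j,\qquad \varepsilon_j=\omega Y_{j+1}(1-p_2)^{j-1}\,\PP_{p_2}(W_0\le\tau_j\mid\mathcal{E}).
\end{equation*}
This bound does not depend on $n$. Since $W_0<\infty$ under $p_2$ and $\tau_j\to\infty$, we can choose $j$ with $\E[\varepsilon_j]>0$. For $n>j$,
\begin{equation*}
P_n\Big(\frac{p_1+p_2}{2}\Big)+\varepsilon_j\frac{(p_2-p_1)^2}{4}\le\frac{P_n(p_1)+P_n(p_2)}{2}.
\end{equation*}
All terms are nonnegative. Taking expectations and letting $n\to\infty$ shows that $\mathcal{A}$ is not affine on $[p_1,p_2]$. A finite convex function that is affine on no subinterval is strictly convex. This proves (i).

\emph{Step 5: existence of a minimizer.} By Fatou's lemma, each $\E[P_n(\cdot)]$ is lower semicontinuous, and hence so is their supremum $\mathcal{A}$. It therefore attains its minimum on $[0,\min\{1,\mu/\lambda\}]$, and this minimum is finite by assumption. It remains to exclude the endpoints outside $\mathcal{P}$. At $p=0$ we have $G=\infty$, so $\mathcal{A}(0)=\infty$.

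Let $p=\mu/\lambda\le1$. The event $\{W_0=\infty\}$ is shift invariant, so its probability is $0$ or $1$. In the latter case $\mathcal{A}(p)=\infty$, as required. Suppose instead that $W_0<\infty$ almost surely. We follow the classical argument for a critically loaded queue~\cite{loynes}. Write
\begin{equation*}
W_{j+1}-W_j=B_jS_j-Y_{j+1}+Z_j,
\end{equation*}
where the idle times $Z_j\in[0,Y_{j+1}]$ are stationary and ergodic. Sum over $0\le j<n$ and divide by $n$. The left side tends to $0$ in probability and the right side tends to $\E[Z_0]$. Hence every $Z_j=0$ almost surely, and the sums
\begin{equation*}
\sum_{j=0}^{n-1}(B_jS_j-Y_{j+1})=W_n-W_0
\end{equation*}
form a tight family.

The characteristic function of the $n$-th sum has modulus at most $|\chi(t)|^n$, where $\chi$ is the characteristic function of $B_0S_0$. For i.i.d.\ hop times we may instead take that of $B_0S_0-Y_1$. Outside the exceptions listed in (ii), this variable is not constant, so $|\chi(t)|<1$ for all small $t\ne0$. This contradicts the equicontinuity at $0$ of the characteristic functions of a tight family. The minimum is thus attained in $\mathcal{P}$, and it is unique by (i).

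\section*{Appendix-E}

Both minimizers exist and are unique by Theorem~\ref{thm:convex}. The mean AoI of the FCFS M/G/1 queue is~\cite{inoue}
\begin{equation*}
{\rm AoI}(p)=\bar T+\frac{1-\rho}{aS^*(a)}=\frac1a+\bar T-w(a).
\end{equation*}
Setting $z=0$ in~\eqref{eq:mg1} gives $\AoP=\frac{2r_0}{\lambda}[{\rm AoI}(p)-\Gamma(p)]$, where $\Gamma(p)=\frac pq(w(a)-w(\lambda))$ for $p<1$ and $\Gamma(1)=-\lambda w'(\lambda)$. In both cases, using $\PP(W_0>0)=a/\mu$,
\begin{equation*}
\begin{split}
\Gamma(p)&=a\int_0^\infty\PP(W_0>x)\,e^{-ax}\int_0^xe^{-q\lambda u}\dd u\dd x\\
&=\frac1\mu\int_0^\infty\PP\Big(W_0>\frac ya\,\Big|\,W_0>0\Big)e^{-y}\int_0^ye^{-qt/p}\dd t\dd y .
\end{split}
\end{equation*}
By the Pollaczek--Khinchine formula, given $W_0>0$, the workload is a sum of $n\ge1$ independent variables of density $\mu\PP(S>x)$ with probability $(1-\rho)\rho^{n-1}$. This conditional law increases stochastically with $p$, while $y/a$ and $q/p$ decrease. Hence $\Gamma$ is nondecreasing. By Theorem~\ref{thm:convex}(iii), ${\rm AoI}(p)$ is strictly decreasing up to its minimizer. The AoP is therefore strictly decreasing on the same interval, which proves the corollary.

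\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
\bibitem{inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.
\bibitem{kosta} A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, ``The cost of delay in status updates and their value: Non-linear ageing,'' \emph{IEEE Trans. Commun.}, vol. 68, no. 8, pp. 4905--4918, 2020.
\bibitem{sun} Y. Sun, Y. Polyanskiy, and E. Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.
\bibitem{hussain} W. J. Hussain, D.-R. Emenonye, R. M. Buehrer, and H. S. Dhillon, ``Age of positioning with stochastic motion models,'' arXiv:2503.08851, 2025.
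\bibitem{imr} Y. Inoue, M. Mandjes, and L. Ravner, ``Structure-aware online optimization of the age of information with unknown system statistics,'' arXiv:2610.13142, 2026.
\bibitem{gun} L. G\"un, A. Jean-Marie, A. M. Makowski, and T. Tedijanto, ``Convexity results for parallel queues with Bernoulli routing,'' Univ. of Maryland, ISR Tech. Rep. 1990-52, 1990.
\bibitem{shaked} M. Shaked and J. G. Shanthikumar, ``Stochastic convexity and its applications,'' \emph{Adv. Appl. Probab.}, vol. 20, 1988.
\bibitem{champati} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' \emph{IEEE Trans. Commun.}, vol. 69, no. 1, 2021.
\bibitem{loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, pp. 497--520, 1962.
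\bibitem{kareiva} P. M. Kareiva and N. Shigesada, ``Analyzing insect movement as a correlated random walk,'' \emph{Oecologia}, vol. 56, pp. 234--238, 1983.
\bibitem{asmussen92} S. Asmussen, ``Phase-type representations in random walk and queueing problems,'' \emph{Ann. Probab.}, vol. 20, no. 2, pp. 772--789, 1992.
\bibitem{spitzer} F. Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 82, pp. 323--339, 1956.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol. 27, pp. 147--161, 1956.
\bibitem{apq} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol. 40, no. 6, pp. 1740--1766, 2011.
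\end{thebibliography}

\end{document}
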